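# Sybil-Resistance for Recommendation Systems: The Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

*A sybil attacker misleads a recommender by voting under many fake identities. The DSybil algorithm of Yu et al. keeps the expected number of bad recommendations to $O(D\log M)$ when each object has at most $M$ sybil voters and $M$ honest voters. It assumes that in every round a fraction $p$ of the objects is good, and that $D$ fixed guides, who never vote for bad objects, cover a fraction $f$ of the good ones. The known upper and lower bounds differ by a factor that depends on $p$ and $f$ and can be arbitrarily large.*

*This paper closes the gap. Under the same assumptions, for fixed $p$ and $f$ and large $M$, the optimal loss is $(D/J)(\ln M\pm O(\ln\ln M))$, where $J=J(p,f)$ is an explicit mutual information per unit of loss. The algorithm attaining this bound takes time exponential in $D$. We also give a linear-time algorithm whose leading constant approaches the optimum as $pf\to0$, and a deterministic linear-time algorithm that achieves DSybil's order of loss on every execution.*

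## 1. Introduction

A recommendation system that relies on votes invites forged votes. In a *sybil attack* [2], one attacker operates so many identities that the honest voters on an object can be outnumbered by orders of magnitude. The system can still use history: whenever a user consumes an object, she learns something about everyone who voted for it. This learning is paid for in bad recommendations, whose total number is called the *loss*.

**DSybil and the remaining gap.** Yu, Shi, Kaminsky, Gibbons and Xiao [1] bounded the loss $L$ under three assumptions, which we keep throughout:

- At least a fraction $p$ of the objects in each round is good.
- A fixed set of $D$ *critical guides* never votes for a bad object, and votes for at least a fraction $f$ of the good objects in each round.
- Each object has at most $M$ sybil voters and at most $M$ honest voters.

With $n$ bounding the total number of voters on an object, their main guarantee [1, Theorem 3 and Corollary 4] is

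$$E[L]\le \frac{1+2p}{pf}\,D\,\lceil\log_2 4n\rceil. \tag{1}$$

They also prove a lower bound of $\Omega(D\log M)$ for constant $p$, which does not depend on $f$. At $p=0.5$ and $f=0.6$, values that appear in their study of Digg, the two bounds differ by a factor of about 13. The factor grows without limit as $f\to0$ or $pf\to1$.

**Our goal and approach.** We ask:

*How many bad recommendations must each guide cost, as a function of $p$, $f$ and $M$?*

Locating a guide among $M$ impostors takes $\ln M$ nats of information, so the answer should be set by how much information one bad recommendation buys. We compute this rate and design algorithms that obtain it against every attack. They attach a *stake* to each object and pick objects with probability inversely proportional to their stakes.

**Our contributions and results.** Let $0<p<1$, $0<f\le1$ and $q=pf$. With $0\ln0=0$, define

$$J=J(p,f)=\frac{-p\ln p-(1-q)\ln(1-q)+(p-q)\ln(p-q)}{1-p},\qquad J_0=\frac{q\ln(1/p)}{1-p}. \tag{2}$$

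Let $L^*$ be the best worst-case expected loss under the three assumptions. We prove the following.

- **The optimal constant** (Theorem 9). For fixed $p,f$ and $M\to\infty$, uniformly in $D$,
$$L^*=\frac DJ\big(\ln M\pm O(\ln\ln M)\big).$$
The algorithm takes time exponential in $D$. If computation is unrestricted, one algorithm attains the leading term without knowing any of the parameters.
- **The optimal order when $p$ and $f$ vary** (Corollary 10). We determine $L^*$ within absolute constant factors when $q<1/2$, and when $q\ge1/2$ and $M\ge(1-q)^{-10}$. The factor $1/f$ in (1) is unavoidable. On the other hand, (1) is too large by a factor of order $\ln\frac1{1-q}$ as $q\to1$.
- **A linear-time algorithm** (Theorem 3). Its loss has leading constant $1/J_0$, up to an accuracy parameter, and it does not use $D,M,p$ or $f$. The ratio $J/J_0$ tends to 1 as $q\to0$.
- **A deterministic algorithm** (Theorem 7). It runs in linear time and has loss $O((D/q)\ln 2M)$ on every execution.

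## 2. Related Work

**Sybil-resistant recommendation.** DSybil [1] is the closest work, and we know of no later improvement of its bounds in its own model. We reuse three of its ideas: trust does not grow on "overwhelming" objects, a fixed amount of seed trust is divided among an object's voters, and loss is charged to confiscated trust. Gilbert, Liu and Yu [3] obtain logarithmic loss together with differential privacy, for a bounded population in which everyone votes once per round.

**Experts with bandit feedback.** Suppose there are $N$ experts, each naming one of $m$ labels, and one expert is always right. This corresponds to $D=1$, $f=1$ and $p=1/m$. For $m=2$ the optimal loss is asymptotic to $\log_4N$; see Brânzei and Peres [4]. Filmus, Hanneke, Mehalel and Moran [5] prove the order $\Theta(m\log_mN)$ for $N\ge m$. Their upper bound is $\ln N/h(1/m)$, where $h$ is binary entropy in nats.

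In this case our constant is $(1-1/m)/h(1/m)$, so its denominator already appears in [5]. These results do not treat partial coverage, several guides, or an unlimited supply of identities. Work on sleeping bandits [6] and on multiple correct answers [7] gives regret bounds in related models.

**Techniques we borrow.** Multiplicative trust goes back to Winnow [8], its version for unlimited attributes [9], and its Bayesian interpretation [10]. Section 5.2 treats hypotheses as bettors in a market, as in [11], and lets them branch to guess hidden information, as in [5]. Sampling inversely to a predicted cost is the idea of [12, 13]. Comparing loss with information gain is the method of [14]. Our contribution lies in the particular stakes and bets, which lose nothing in the leading constant, and in the matching lower bounds.

## 3. System Model and Attack Model

**Objects, votes and rounds.** We use the model of [1], with positive votes only. An execution has a finite number of rounds, unknown to the algorithm. In each round the algorithm sees a finite nonempty set $U$ of objects and the voter set $V(o)$ of each object $o$. It recommends one object to the user, Alice, and learns only whether that object is good. We give a dummy voter to any object without votes.

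**Attack model.** Before the first round, a hidden set $G$ of at most $D$ critical guides is fixed. An object is *guided* if some member of $G$ votes for it. The adversary chooses each round's objects, votes and labels knowing the whole past, but not that round's coin flips. It may create new identities at any time. Every round must satisfy:

- **(A1)** At least $p|U|$ objects are good.
- **(A2)** Every guided object is good, and at least a fraction $f$ of the good objects is guided.
- **(A3)** Every object has at most $M$ sybil voters and at most $M$ honest voters.

These are the assumptions used in the proofs of [1]. The algorithms need (A3) only through $|V(o)|\le n$, where $n=2M$ always suffices.

**Optimal loss.** $L^*=L^*(D,M,p,f)$ is the infimum over algorithms of the supremum over adversaries of $E[L]$. In this definition the algorithm may know the parameters. An adversary is *oblivious* if it ignores the algorithm's choices. Running times count operations on real numbers, and solving a monotone equation in one variable counts as one operation.

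## 4. Buying Information with Loss: The Rate, the Obstacle, and the Tool

**The rate.** Pick a uniformly random object in a round where (A1) and (A2) are tight. It is guided with probability $q$. If it is unguided, it is good with probability $r_0=(p-q)/(1-q)$. The mutual information between being guided and being good is

$$I=h(p)-(1-q)h(r_0),$$

and expanding this gives $J=I/(1-p)$. Thus $J$ is information per unit of expected loss.

**Lemma 1:** With $\theta=\ln\frac1{1-q}$,

$$J_0\le J\le J_0+\frac{qf}{1-q},\qquad \theta\le J\le\theta+1,\qquad \tfrac12q\ln\tfrac ep\le J_0\le q\ln\tfrac ep.$$

*Proof:* Binary relative entropy satisfies $0\le d(x\|y)\le (x-y)^2/(y(1-y))$. Conditioning on each of the two variables in turn gives

$$I=q\ln\tfrac1p+(1-q)\,d(r_0\|p)=(1-p)\theta+p\,d(f\|q).$$

We have $p-r_0=q(1-p)/(1-q)$ and $f-q=f(1-p)$. Hence the two divergence terms, divided by $1-p$, are at most $qf/(1-q)$ and $f(1-p)/(1-q)\le1$, respectively. The last claim follows from $\max\{1,\ln\frac1p\}\le\frac{\ln(1/p)}{1-p}\le1+\ln\frac1p$. □

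**The obstacle.** This calculation suggests a loss of $(D\ln M)/J$ but does not prove it. The adversary need not spread its votes evenly, and it chooses which unguided objects are good. There is also no finite list of candidate guides.

**The tool.** Given stakes $s_o\ge0$, the *stake rule* picks any object of stake zero if one exists. Otherwise it picks $o$ with probability proportional to $1/s_o$.

**Lemma 2:** Condition on the past and on the current round's objects, votes and labels. Let $X_*$, $X_+$ and $X_-$ be the expectations of the picked object's stake times the indicator that it is guided, good and bad, respectively. Under the stake rule,

$$X_*\ge fX_+,\qquad X_-\le\frac{1-p}{p}X_+.$$

*Proof:* The product $s_o\Pr[o\text{ is picked}]$ is the same for all $o$. So the three expectations are proportional to the numbers of guided, good and bad objects. Apply (A1) and (A2). □

## 5. The Recommendation Algorithms

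We begin with the linear-time algorithm, which shows the method in its simplest form. Section 5.2 obtains the optimal constant, and Section 5.3 removes randomization.

### 5.1. Linear Time

**Algorithm description.** Let $\psi(s)=s/(e^s-1)$, with $\psi(0)=1$. This function decreases from 1 to 0 on $[0,\infty)$. It is convex, because $\psi(2y)=y\coth y-y$ and $(y\coth y)''=2(y\coth y-1)/\sinh^2y\ge0$. Also $\psi(2y)=e^{-y}y/\sinh y\le e^{-y}$.

> **Figure 1.** The linear-time algorithm, with parameter $\epsilon\in(0,1)$. Every identity starts with trust $w_i=0$.
>
> *To recommend:* For each object let $z_o=\epsilon+\sum_{i\in V(o)}w_i$. Set $s_o=0$ if $z_o\ge1$, and $s_o=\psi^{-1}(z_o)$ otherwise. Apply the stake rule.
>
> *If the picked object $o$ is good:* With $s=s_o$, set $w_i\leftarrow e^sw_i+(e^s-1)\epsilon/|V(o)|$ for each $i\in V(o)$.
>
> *If it is bad:* Set $w_i\leftarrow0$ for each $i\in V(o)$.

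**Algorithm intuition.** Objects of stake zero play the role of DSybil's overwhelming objects. A poorly supported object is picked less often, but its voters are rewarded more if it is good. The stake is chosen so that a good object adds exactly $s$ to the total trust and at least $s$ to the logarithmic potential of a guide who voted for it.

**Guarantees against the worst-case attack.**

**Theorem 3:** Under (A1)–(A3), for $0<\epsilon<p$, the algorithm in Figure 1 satisfies

$$E[L]\le\frac{D\ln(2n/\epsilon^2)}{J_0-f\epsilon}\le\frac{D\ln(2n/\epsilon^2)}{(1-\epsilon/p)\,J_0}.$$

*Proof:* In this proof $X_*,X_+,X_-$ denote the quantities of Lemma 2, summed over rounds and averaged over histories. The lemma's inequalities still hold.

*Guides.* Let $\Phi=\sum_{g\in G}\ln(1+nw_g/\epsilon)$. Guides never lose trust. A good object of stake $s$ multiplies $w_i+\epsilon/n$ by at least $e^s$ for each of its voters. So a guided object raises $\Phi$ by at least $s$.

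When $s>0$ we have $\epsilon\le z_o=\psi(s)\le e^{-s/2}$, so $s\le2\ln(1/\epsilon)$. The updated trust therefore satisfies

$$w_i+\epsilon/n\le e^sz_o=z_o+s\le1+2\ln(1/\epsilon)\le2/\epsilon.$$

Hence $0\le\Phi\le D\ln(2n/\epsilon^2)$ at all times, and

$$fX_+\le X_*\le D\ln(2n/\epsilon^2). \tag{3}$$

*Total trust.* A good object adds $(e^s-1)z_o=s$ to the total trust. A bad object removes $z_o-\epsilon\ge\psi(s)-\epsilon$.

Let $s_0=\ln(1/p)$, $\psi_0=\psi(s_0)=J_0/f\ge p$ and $\gamma=-\psi'(s_0)\ge0$. Convexity gives $\psi(s)\ge\psi_0+\gamma s_0-\gamma s$. Total trust starts at zero and stays nonnegative, so

$$(\psi_0+\gamma s_0-\epsilon)E[L]\le X_++\gamma X_-\le\kappa X_+,\qquad\text{where }\kappa=1+\gamma\,\frac{1-p}{p}.$$

Since $s_0=\psi_0(1-p)/p$, we have $\psi_0+\gamma s_0=\kappa\psi_0$. Dividing by $\kappa\ge1$ gives $(\psi_0-\epsilon)E[L]\le X_+$. Now apply (3). □

### 5.2. The Optimal Constant

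Figure 1 learns nothing about an identity that did not vote for the consumed object. To reach $J$ we must also use this evidence, so we track sets of identities.

**Algorithm description.** For $a>1$ let

$$\varphi_a(s)=\frac{1-e^{-as}}{1-e^{-s}},\qquad\varphi_a(0)=a.$$

The algorithm takes a finite or countable list of *styles* $(a_j,\epsilon_j,\pi_j)$, where $a_j>1$, $0<\epsilon_j<1$, $\pi_j>0$ and $\sum_j\pi_j=1$. A single style suffices when $p$ and $f$ are known.

There is an *account* $(S,j)$, with capital $K(S,j)$, for each finite set $S$ of identities and each style $j$. Initially $K(\emptyset,j)=\pi_j$ and all other capital is zero. The account *backs* $o$ if $S\cap V(o)\ne\emptyset$. Define

$$B_o(s)=\sum_{(S,j)\text{ not backing }o}K(S,j)\,(1-\epsilon_j)\,\varphi_{a_j}(s).$$

> **Figure 2.** The optimal algorithm. All updates use the capital held before the round.
>
> *To recommend:* Set $s_o=0$ if $B_o(0)\le1$. Otherwise let $s_o$ be the least positive solution of $B_o(s)=1$. Apply the stake rule, and let $s$ be the stake of the picked object $o$.
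>
> *If $o$ is good:* Multiply each backing account by $e^s$. For each other account $(S,j)$, with capital $K$, multiply it by $e^{-(a_j-1)s}$, and for every $i\in V(o)$ add to account $(S\cup\{i\},j)$ the amount
> $$K\,\epsilon_j\,\big(e^s-e^{-(a_j-1)s}\big)/|V(o)|.$$
>
> *If $o$ is bad:* Set each backing account to zero. Multiply each other account by $(1-\epsilon_j)\varphi_{a_j}(s)$.

**Algorithm intuition.** Think of $e^{-s}$ as the market's probability that $o$ is good. A backing account bets everything on "good". Any other account bets as though the probability were about $e^{-as}$, and spends a small share guessing that one of the voters is a guide it has missed. The stake is the price at which these bets balance.

**Guarantees against the worst-case attack.** The constant $J$ enters as the intercept of a tangent line.

**Lemma 4:** For every $a>1$, $\ln\varphi_a$ is convex and nonincreasing on $[0,\infty)$. Suppose $f<1$, and put

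$$a=a(p,f)=\frac{\ln r_0}{\ln p}>1,\qquad\lambda=\frac{p-a(p-q)}{1-p}.$$

Then $\lambda\ge0$, and $\ln\varphi_a(s)\ge J-\lambda s$ for all $s\ge0$.

*Proof:* Since $\sinh(ay)\ge a\sinh y$ for $y\ge0$,

$$(\ln\varphi_a)''(s)=\frac1{4\sinh^2(s/2)}-\frac{a^2}{4\sinh^2(as/2)}\ge0.$$

A convex function with a finite limit at infinity is nonincreasing.

At $s_0=\ln(1/p)$ we have $e^{-as_0}=r_0$. Therefore $\varphi_a(s_0)=1/(1-q)$ and

$$(\ln\varphi_a)'(s_0)=\frac{ar_0}{1-r_0}-\frac p{1-p}=-\lambda.$$

Thus $\lambda\ge0$. The tangent at $s_0$ has intercept

$$\ln\frac1{1-q}+\lambda s_0=\frac{-(1-p)\ln(1-q)-p\ln p+(p-q)\ln r_0}{1-p}=J.\qquad\square$$

**Theorem 5:** The algorithm in Figure 2 is well defined. Suppose (A1)–(A3) hold with $f<1$, and some style $j$ has $a_j=a(p,f)$ and $J+\ln(1-\epsilon_j)>0$. Then

$$E[L]\le\frac{D\ln(n/\epsilon_j)+\ln(1/\pi_j)}{J+\ln(1-\epsilon_j)}.$$

*Proof:* *Total capital.* We show by induction that the total capital $\mathcal K$ is at most 1.

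Given this bound, $B_o$ is finite and continuous on $(0,\infty)$, because $\varphi_a(s)\le1/(1-e^{-s})$. It tends to $B_o(0)$, possibly infinite, as $s\downarrow0$. Its limit at infinity is less than 1, because $\varphi_a\to1$ and every style has $\epsilon_j>0$. So the stakes exist.

After a bad object the total capital is $B_o(s)\le1$. A good object with $s=0$ changes nothing. After a good object with $s>0$, each unit of non-backing capital of a style $(a,\epsilon)$ becomes

$$e^{-(a-1)s}+\epsilon\big(e^s-e^{-(a-1)s}\big)=e^s-(e^s-1)(1-\epsilon)\varphi_a(s).$$

The new total is therefore $e^s\mathcal K-(e^s-1)B_o(s)\le e^s-(e^s-1)=1$.

*The potential.* Write $a=a_j$, $\epsilon=\epsilon_j$, $\rho=\epsilon/n$ and $J'=J+\ln(1-\epsilon)$. Define

$$\Psi=\sum_{S\subseteq G}\rho^{|G\setminus S|}K(S,j).$$

Then $\Psi\le1$ always, and initially $\Psi\ge\pi_j\rho^D$. There are three cases for the picked object.

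- *It is guided,* say by $g\in G$. The terms of backing accounts are multiplied by $e^s$. A non-backing term is multiplied by $e^{-(a-1)s}$, but its account also pays into $S\cup\{g\}\subseteq G$, whose coefficient in $\Psi$ is $1/\rho$ times larger. Since $\epsilon/|V(o)|\ge\rho$, this payment contributes at least $e^s-e^{-(a-1)s}$ times the old term. So $\ln\Psi$ changes by at least $s$.
- *It is good and unguided.* Then $\ln\Psi$ changes by at least $-(a-1)s$.
- *It is bad.* No subset of $G$ backs it. By Lemma 4, $\ln\Psi$ changes by $\ln(1-\epsilon)+\ln\varphi_a(s)\ge J'-\lambda s$.

By Lemma 2, the conditional expected change of $\ln\Psi-J'L$ in one round is at least

$$X_*-(a-1)(X_+-X_*)-\lambda X_-\ \ge\ \Big(af-(a-1)-\lambda\,\frac{1-p}p\Big)X_+=0,$$

where the equality uses $\lambda(1-p)/p=1-a(1-f)$. Hence $J'L-\ln\Psi$ is a nonnegative supermartingale. Its initial value is at most $D\ln(n/\epsilon)+\ln(1/\pi_j)$, and its final value is at least $J'L$. □

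**Corollary 6:** Let $0<p<1$ and $0<f\le1$.

1. For every $\epsilon\in(0,1)$ with $J+\ln(1-\epsilon)>0$,
$$L^*\le\frac{D\ln(n/\epsilon)}{J+\ln(1-\epsilon)}.$$
2. One countable list of styles, independent of all parameters, gives $E[L]\le(1+o(1))(D/J)\ln M$ as $M\to\infty$. This holds for every fixed $p,f$, uniformly in $D$.

*Proof:* Assumptions (A1) and (A2) remain true when $p$ or $f$ is decreased, and $J$ is continuous. For part 1, use the single style $(a(p,f'),\epsilon,1)$ and let $f'\uparrow f$.

For part 2, enumerate the rational triples $(p_j,f_j,\epsilon_j)\in(0,1)^3$, and set $a_j=a(p_j,f_j)$ and $\pi_j=2^{-j}$. For every $\delta>0$, some $j$ has $p_j\le p$, $f_j\le f$ and $J(p_j,f_j)+\ln(1-\epsilon_j)\ge J/(1+\delta)$. Theorem 5 then gives

$$E[L]\le(1+\delta)\big(D\ln(n/\epsilon_j)+j\ln2\big)/J.$$

Let $M\to\infty$ and then $\delta\to0$. □

If $D$ is known, payments to sets larger than $D$ may be dropped. This only lowers the total capital and does not affect the three cases above. Each style then has at most $(1+nt)^D$ nonzero accounts after $t$ rounds.

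### 5.3. No Randomization

**Algorithm description.** Yu et al. [1, Section 6] show that always recommending the most trusted object makes DSybil's loss linear in $M$. A different update avoids this. After a mistake, we promote identities according to how much of the round they covered.

> **Figure 3.** The deterministic algorithm, with parameter $c>0$. Trust starts at zero and changes only after a bad object.
>
> *If some object has $\sum_{i\in V(o)}w_i\ge c$:* Recommend it. If it is bad, set its voters' trust to zero.
>
> *Otherwise:* Let $x_i$ be the fraction of $U$ that $i$ votes for, and let
> $$y_i=\frac1{|U|}\sum_{o:\,i\in V(o)}\frac1{|V(o)|},\qquad w_i'=e^{x_i}(w_i+y_i).$$
> Recommend an object maximizing $\sum_{i\in V(o)}w'_i$. If it is bad, replace $w$ by $w'$ and then set its voters' trust to zero.

**Guarantees against the worst-case attack.**

**Theorem 7:** On every execution satisfying (A1)–(A3), the algorithm in Figure 3 has

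$$L\le\Big(1+\frac1c\Big)\frac Dq\ln\big(1+e(c+1)n\big).$$

*Proof:* Let $L_1$ and $L_2$ count the mistakes in the first and second branches.

In the second branch, the recommended object carries $w'$-trust at least the average over $U$, which is $\sum_ix_iw_i'$. Since $(1-x)e^x\le1$ and $\sum_iy_i=1$, the total trust after a mistake is at most

$$\sum_i(1-x_i)w_i'\le\sum_iw_i+1.$$

A mistake in the first branch removes at least $c$. Hence $cL_1\le L_2$.

For a guide $g$, we have $y_g\ge x_g/n$ and $1+x_ge^{x_g}\ge e^{x_g}$. These give $w_g'+1/n\ge e^{x_g}(w_g+1/n)$. Also $\sum_{g\in G}x_g\ge q$. So each mistake in the second branch raises $\sum_{g\in G}\ln(1+nw_g)$ by at least $q$, and this sum never falls.

A guide's trust changes only when it votes in a round of the second branch, and then $w_g<c$. Thus $w_g\le e(c+1)$ always, and $qL_2\le D\ln(1+e(c+1)n)$. □

### 5.4. Further Extensions

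**Guides who disagree with Alice.** Allow critical guides to vote for bad objects, and count only good objects as guided. Let $R$ be the number of votes by critical guides on the bad objects that Alice consumes. In Figure 1, multiply trust by $\beta\in(0,1)$ after a bad object instead of zeroing it.

Two things change in the proof of Theorem 3. Each of the $R$ votes lowers $\Phi$ by at most $\ln(1/\beta)$, and a bad object removes $(1-\beta)(z_o-\epsilon)$ trust. Therefore

$$E[L]\le\frac{D\ln(2n/\epsilon^2)+E[R]\ln(1/\beta)}{(1-\beta)(J_0-f\epsilon)}.$$

**A known population.** Suppose all identities come from a known pool of size $N\ge D$. In Figure 2, spread the initial capital evenly over the sets of size at most $D$. Then $\Psi$ starts at no less than $(eN/D)^{-D}$. Letting $\epsilon\to0$ and $f'\uparrow f$ shows that the optimal loss is at most $(D/J)\ln(eN/D)$.

The construction for Theorem 8(a) below, with $\lfloor N/D\rfloor$ identities per guide, matches the leading term as $N/D\to\infty$ for fixed $p,f$. This gives the leading constant for a known pool, the counterpart of [1, Corollary 2].

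## 6. A Deeper Look

**The constant cannot be lowered.** The following bounds are proved in the appendix. They concern the model with positive votes only. The lower bound of [1], unlike ours, also allows negative votes.

**Theorem 8:** Let $D,M\ge1$.

- **(a)** For fixed $p,f$ and $M\to\infty$, $L^*\ge\frac DJ(\ln M-6\ln\ln M-O(1))$, even against oblivious adversaries. The $O(1)$ term depends only on $p$ and $f$.
- **(b)** If $q<1/2$, then $L^*\ge\frac D{30q}\big(1+\frac{\ln M}{\ln(e/p)}\big)$.
- **(c)** If $q\ge1/2$ and $M\ge(1-q)^{-10}$, then $L^*\ge\frac{D\ln M}{10\theta}$, where $\theta=\ln\frac1{1-q}$.

We can now state the main result.

**Theorem 9:** Fix $0<p<1$ and $0<f\le1$. Under (A1)–(A3), for all $D\ge1$ and all sufficiently large $M$,

$$\frac DJ\big(\ln M-6\ln\ln M-O(1)\big)\ \le\ L^*\ \le\ \frac DJ\big(\ln M+\ln\ln M+O(1)\big).$$

The $O(1)$ terms and the threshold on $M$ depend only on $p$ and $f$.

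*Proof:* Combine Theorem 8(a) with part 1 of Corollary 6, taking $n=2M$ and $\epsilon=1/\ln M$. □

**When $p$ and $f$ are not constants.**

**Corollary 10:** With absolute implied constants,

$$L^*=\begin{cases}\Theta\Big(\dfrac D{pf}\Big(1+\dfrac{\ln M}{\ln(e/p)}\Big)\Big)&\text{if }pf<1/2,\\[2ex]\Theta\Big(\dfrac{D\ln M}{\ln(1/(1-pf))}\Big)&\text{if }pf\ge1/2\text{ and }M\ge(1-pf)^{-10}.\end{cases}$$

*Proof:* The lower bounds are Theorem 8(b) and (c).

In the first case, Theorem 3 with $\epsilon=p/2$ and Lemma 1 give

$$L^*\le\frac{4D\ln(16M/p^2)}{q\ln(e/p)}\le\frac{12D}q\Big(1+\frac{\ln M}{\ln(e/p)}\Big).$$

In the second case $J\ge\theta\ge\ln2$ and $M\ge2^{10}$. Corollary 6 with $\epsilon=1/4$ gives $L^*\le2D\ln(8M)/\theta\le3D\ln M/\theta$. □

The upper bound in the first case also follows from [1, Theorem 3] by setting its growth factor to $e/p$. What is new in that case is the lower bound.

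**How close linear time comes.** Lemma 1 gives

$$1\le\frac J{J_0}\le1+\frac{\min\{f,\,1/\ln(1/p)\}}{1-pf},$$

which tends to 1 as $pf\to0$. The bounds of [1] and of Theorem 3 all have leading terms of the form $C(p)(D/f)\ln M$. Letting $f\to0$ in Theorem 9 shows that no such bound, valid for all $f$, can have $C(p)<\frac{1-p}{p\ln(1/p)}$. Theorem 3 approaches this value as $\epsilon\to0$.

**A numerical comparison.** Table 1 evaluates the bounds at one parameter setting. The lower-order terms do not erase the gain. At $n=10^{10}$, the loss per guide is bounded by 240 using (1), by 77 using Theorem 3 with $\epsilon=0.05$, and by 51 using Corollary 6 with $\epsilon=0.02$.

| Bound | Coefficient of $D\ln M$ |
|---|---|
| DSybil upper bound (1) | 9.62 |
| [1, Theorem 3] with its best tuning | 4.53 |
| Deterministic, linear time (Theorem 7, $c\to\infty$) | 3.33 |
| Randomized, linear time (Theorem 3, $\epsilon\to0$) | 2.40 |
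| **Optimum (Theorem 9)** | **1.82** |
| DSybil lower bound | 0.72 |

**Table 1.** Leading constants at $p=0.5$ and $f=0.6$.

## 7. Conclusion

In DSybil's model with fixed $p$ and $f$, each guide costs $(1+o(1))\ln M/J(p,f)$ bad recommendations, and no algorithm does better. A linear-time algorithm approaches this cost when guided objects are rare, and logarithmic loss does not require randomization. We leave open whether the constant $1/J$ can be attained in time polynomial in $D$, and what the second-order term is.

## Appendix

We describe a family of attacks, bound their loss in Lemma 11, and then derive Theorem 8.

**The attacks.** As in [1], we concatenate $D$ independent *epochs* on disjoint sets of identities. An epoch has $T$ rounds and $N$ identities. One identity $g$, chosen uniformly before the execution, is the guide. The others are sybil.

Choose integers $1\le k<u$ with $q'=k/u>q$. Choose a rational $p'$ with

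$$\max\{p,q'\}\le p'\le q'/f,\qquad p'<1.$$

If $q'\ge p$, take $p'=q'$. Otherwise such a $p'$ exists because $p<\min\{1,q'/f\}$. Let $r=(p'-q')/(1-q')\in[0,1)$, and fix a positive integer $v$ with $rv$ an integer.

Each round has $u$ *bundles* of $v$ fresh objects. A *ballot* assigns $k$ bundles to each identity, which votes for all objects in them. The guide's bundles are entirely good. In every other bundle, a fresh uniformly random subset of $rv$ objects is good. The guided and good fractions are $q'$ and $p'$, so (A1) and (A2) hold.

**The record.** Fix $\eta\in(0,1)$. The *record* of an epoch starts with the algorithm's coins and the earlier epochs, which are independent of $g$. It then collects the ballots, picks, feedback, and the *disclosures* defined next. Let $\mu$ be the posterior distribution of $g$ given the record.

Before each round, as long as $g$ is not yet exposed and some identity $i$ has $\mu(i)>\eta$, we disclose whether $g=i$, taking the first such $i$. A positive answer *exposes* $g$. A round is *live* if $g$ is still unexposed when it starts. Thus $\max_i\mu(i)\le\eta$ in every live round.

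Our ballots depend only on $\mu$ and fresh randomness, so they give no further information about $g$. By Bayes' rule, $\mu$ is determined by the epoch's ballots, picks, feedback and disclosures. The adversary can therefore compute it.

Let $x$ be the $\mu$-mass of the voters for the picked object. The probability that this object is bad, and the information its label gives about $g$, are

$$b(x)=(1-x)(1-r),\qquad\iota(x)=h(b(x))-(1-x)h(r).$$

**Lemma 11:** Suppose the ballots respect (A3). Suppose there are constants $J^+,b_0>0$ such that, for every algorithm and every live round, conditional on the record before the ballot,

$$E[\iota(x)]\le J^+E[b(x)],\qquad E[b(x)]\ge b_0.$$

Then $L^*\ge D\ln(N\eta/e)/J^+$.

*Proof:* Let $\ell$ be the expected loss in the live rounds of one epoch. The entropy of $g$ starts at $\ln N$, and we account for it by the chain rule.

A disclosure about an identity of mass $y>\eta$ gives information $h(y)\le y\ln(e/y)\le y\ln(e/\eta)$. It exposes $g$ with probability $y$, and exposure happens at most once. So all disclosures together contribute at most $\ln(e/\eta)$.

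Feedback in live rounds contributes at most $J^+\ell$. Feedback in other rounds contributes nothing.

The entropy left at the end is at most $\Pr[\text{round }T\text{ is live}]\ln N$. The live rounds form a prefix of the epoch, so this probability is at most $\ell/(b_0T)$. Therefore

$$\ln N\le\ln(e/\eta)+\Big(J^++\frac{\ln N}{b_0T}\Big)\ell.$$

Sum over the $D$ epochs and let $T\to\infty$. □

**Proof for Theorem 8(a):** Take $N=M$, $u=\lceil\ln^2M\rceil$, $k=\lfloor qu\rfloor+1$ and $\eta=u^{-3}$. For large $M$ we have $k<u$. In each round, every identity independently receives a uniformly random set of $k$ bundles. This adversary is oblivious and respects (A3); the disclosures serve only the analysis.

In a live round, the mass voting for a given bundle has mean $q'$ and variance at most $\sum_i\mu(i)^2\le\eta$. Whichever bundle the algorithm picks, $(x-q')^2$ is at most the sum of the $u$ squared deviations. Hence $E|x-q'|\le\sqrt{u\eta}=1/u$.

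Also $0<q'-q\le1/u$ and $0\le p'-p\le1/(uf)$, so $|r-r_0|=O(1/u)$. Thus $\Delta=|x-q|+|r-r_0|$ has expectation $O(1/u)$.

We have $|b(x)-(1-p)|\le\Delta$. Concavity and symmetry of $h$ give $|h(y)-h(y')|\le h(|y-y'|)\le2\sqrt{|y-y'|}$. Consequently $|\iota(x)-I|\le4\sqrt\Delta+\Delta$. By Jensen's inequality,

$$E[\iota(x)]\le I+O(u^{-1/2}),\qquad E[b(x)]\ge1-p-O(1/u).$$

Lemma 11 therefore applies with $J^+=J+O(1/\ln M)$. Finally, $\ln(N\eta/e)=\ln M-6\ln\ln M-O(1)$. □

**Balanced ballots.** For parts (b) and (c), take $\eta=1/(2u)$. Sort the identities by decreasing $\mu$ and deal them cyclically into $u$ piles. In a live round, the pile masses satisfy $m_1\ge\dots\ge m_u\ge m_1-\eta$. So each lies in $[1/(2u),\,3/(2u)]$.

The function $\iota$ is concave with $\iota(1)=0$, so $\iota(x)/b(x)$ is nondecreasing on $[0,1)$. If $x\le x^+<1$ in all live rounds, Lemma 11 therefore applies with $b_0=b(x^+)$ and

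$$J^+=\frac{\iota(x^+)}{b(x^+)}=J(p^+,\,x^+/p^+),\qquad\text{where }p^+=1-b(x^+). \tag{4}$$

**Proof for Theorem 8(b):** Take $k=1$ and $u=\lceil1/q\rceil-1\ge2$. Then $q<1/u\le3q/2$. We use two constructions.

*The logarithmic term.* Let $N=uM$, and let pile $j$ vote for bundle $j$. Each object has exactly $M$ voters. We may take $x^+=3/(2u)\le3/4$, and then $p^+\ge p'\ge p$. By (4) and Lemma 1,

$$J^+\le x^+\big(\ln(e/p)+4\big)\le12q\ln(e/p).$$

Since $\ln(N\eta/e)\ge\ln M-2$, Lemma 11 gives

$$12L^*\ge\frac Dq\Big(\frac{\ln M}{\ln(e/p)}-2\Big). \tag{5}$$

*The additive term.* Let $N=u$, and let identity $j$ always vote for bundle $j$. The feedback can be generated from independent bits $\xi_t$ with $\Pr[\xi_t=1]=1-r$: the pick in round $t$ is bad exactly when $\xi_t=1$ and it lies outside bundle $g$.

Fix these bits and the algorithm's coins. Consider a reference run in which a pick is declared bad whenever $\xi_t=1$. The real run agrees with it until the reference run first receives a bad answer in bundle $g$.

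Suppose at least $u$ of the bits equal 1, an event whose probability tends to 1 as $T\to\infty$. Order the bundles by their first bad answer in the reference run, placing those with none last. If $g$ is in position $m$, the real run has loss at least $m-1$. Averaging over $g$ and summing over epochs gives

$$L^*\ge\frac{D(u-1)}2\ge\frac{Du}4\ge\frac D{6q}.$$

Adding $18L^*\ge3D/q$ to (5) proves the claim. □

**Proof for Theorem 8(c):** Take $u=\lfloor1/(1-q)\rfloor+1$, $k=u-1$ and $N=M$. Then $k/u>q$. Let pile $j$ vote for every bundle except $j$, so that we may take $x^+=1-1/(2u)$.

Since $u\le\frac32e^\theta$ and $\theta\ge\ln2$, (4) and Lemma 1 give

$$J^+\le\ln(2eu)\le\theta+\ln(3e)\le5\theta.$$

The assumption $\ln M\ge10\theta$ gives $\ln(N\eta/e)=\ln M-\ln(2eu)\ge\frac12\ln M$. Lemma 11 now yields $L^*\ge D\ln M/(10\theta)$. □
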